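# Geometric Multigrid without a Given Geometry: The Positive-Type Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every symmetric positive-type matrix, written as the Laplacian of a connected weighted graph, is shown to have a geometric origin, up to logarithmic factors. Its $n$ unknowns can be placed in a Euclidean space of dimension $\lfloor\log n\rfloor$ so that its energy is a squared first-order Sobolev seminorm of the point set, within a factor $O(\log^2 n)$ independent of the coefficients. In these coordinates the ordinary geometric V-cycle (uniform grids, linear interpolation, Galerkin matrices, Gauss-Seidel relaxation) gains a digit in work equal to the number of nonzeros times a power of $\log(n\kappa)$, where $\kappa$ is the condition number. Such coordinates, with a larger power, can be computed from random test vectors in comparable work, in exact arithmetic. For polynomially bounded $\kappa$, dimension of order $\log n/\log\log n$ is sufficient, and in the worst case necessary, for this cycle to gain a digit with polylogarithmically many levels and cycles.

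**Content**

1. Introduction
2. Matrices and Placements
3. Existence of Adapted Placements
4. Multi-Level Analysis
5. Limitations of Low Dimension
6. Computing the Placement
7. Concluding Remarks

## 1. Introduction

This work answers, for positive-type matrices and up to logarithmic factors, Brandt's question [4] about the part played by the geometric origin of a problem. His two-level theory needs no geometry. He observes, however, that linear interpolation is hard to secure without the locations of the unknowns, that cruder interpolation can ruin the V-cycle, and that the sparsity of coarse matrices relies on a geometric-like structure [4, §§4.7, 5.2, 5.5]. This suggests that positive-type matrices are of two kinds, those with a geometry and those without.

We show that all of them have one. Let $A$ be the Laplacian of any connected weighted graph, with $n$ unknowns, $m$ nonzeros and condition number $\kappa$. The unknowns can be placed in dimension $\lfloor\log n\rfloor$ so that every vector of small energy has small difference quotients between *all* pairs of points, in a weighted mean-square sense (Sec. 3.1). Algebraic smoothness thus becomes geometric smoothness, at a loss of $O(\log^2 n)$. Conversely, a matrix whose energy has such a description is spectrally close to one of positive type (Sec. 3.2).

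Once the points are placed, no coarse variables or interpolation weights remain to be chosen. One lays uniform nested grids over the points and interpolates linearly. In dimension $k$ each Galerkin matrix has at most $(k+1)^2m$ nonzeros. For every $k\le\log n$ there is a placement for which $O(n^{4/k}\log^8(n\kappa))$ V-cycles, on $O(\log(n\kappa))$ levels, gain a digit (Sec. 4).

A power of $n$ cannot be avoided in fixed dimension. For certain unweighted graphs of degree at most three, every placement needs at least $n^{2/(k+2)}$ cycles per digit, up to factors polynomial in $k$ and in the number of levels (Sec. 5). For this cycle, then, the advantage of a physical origin lies in the low dimension of the geometry it supplies.

A suitable placement can be found from $A$ and bounds on its spectrum in $m\log^{O(1)}(n\kappa)$ operations, by a randomized process that calls no other solver (Sec. 6).

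Several earlier lines of work are related. Pre-relaxed test vectors are proposed in [4, §3.5]. They underlie algebraic distances [19], bootstrap AMG [5] and LAMG [17], which come without a complexity bound valid for all graphs. Auxiliary structured grids are analyzed in [23] and [7] for finite element meshes whose geometry is given. Changes of geometry that make a rough operator look regular include harmonic coordinates [18] and the changes of metric and measure in [14]. The former start from a Euclidean domain, and the latter assume a Harnack inequality. Our representation theorem is in the spirit of Bourgain's embedding theorem [3], with energies of functions taking the place of distances. We know of no earlier such representation for arbitrary weighted graphs, nor of bounds on the dimension that geometric multigrid requires.

Nearly linear Laplacian solvers are known [20], including multigrid-like ones based on sparsified Schur complements [15]. We do not improve their running times. The new point is that the unmodified geometric algorithm is also a nearly linear solver for the whole class.

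## 2. Matrices and Placements

### 2.1 Positive type matrices

Throughout, $A$ is symmetric of order $n\ge3$, with $w_{ij}=-a_{ij}\ge0$ for $i\ne j$, zero row sums, and a connected graph. A positive definite matrix of positive type takes this form when a slack variable is added [4, §2.3]. The slack is then treated like any other unknown. The energy is

$$E(u)=u^TAu=\sum_{i<j}w_{ij}(u_i-u_j)^2 .$$

We scale $A$ so that its positive eigenvalues lie in $[1,\kappa]$. Then

$$(u_i-u_j)^2\le 2E(u)\quad\text{for all } i,j. \tag{2.1}$$

We write $\Lambda=\log(n\kappa)$, with natural logarithms. The letters $C,c$ denote positive absolute constants, $A^+$ is the pseudoinverse, and $\preceq$ is the order of quadratic forms.

### 2.2 Adapted placements

A *placement* in $\mathbb R^k$ is an $n\times k$ matrix $P$ with distinct rows $p_1,\dots,p_n$. Its *spread* is the ratio of the largest to the smallest Euclidean distance $|p_i-p_j|$, $i\ne j$. It assigns to the unknowns the *masses*

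$$\mu_i=\sum_{j\ne i}w_{ij}|p_i-p_j|^2,\qquad |\mu|=\sum_i\mu_i=2\operatorname{tr}P^TAP .$$

Masses are additive over the columns of $P$. By (2.1),

$$|p_i-p_j|^2\le|\mu|. \tag{2.2}$$

A nonnegative vector $g$ is a *slope* of $u$ if

$$|u_i-u_j|\le|p_i-p_j|\,(g_i+g_j)\quad\text{for all } i,j, \tag{2.3}$$

whether or not $i$ and $j$ are coupled. Put

$$H(u)=\min\Big\{\sum_i\mu_ig_i^2:\ g\text{ is a slope of }u\Big\}. \tag{2.4}$$

This is the squared Sobolev seminorm of Hajłasz [9] for the weighted point set. Its analogue for Lebesgue measure on $\mathbb R^k$ is equivalent to $\int|\nabla u|^2$.

Squaring (2.3) and summing with the weights $w_{ij}$ gives $E(u)\le2H(u)$ for every placement. We call the placement *$K$-adapted* to $A$ if

$$H(u)\le K\,E(u)\quad\text{for all }u. \tag{2.5}$$

### 2.3 Lowering the dimension

Suppose all distances are multiplied by factors between $a$ and $b$. Slopes then need be multiplied by at most $1/a$, and masses are multiplied by at most $b^2$. Hence $K$ grows by at most $(b/a)^2$. We combine this with the random projection of Johnson and Lindenstrauss [13].

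**Lemma 2.1.** *Let $k\ge1$ and $0<\eta<1$. With probability at least $1-\eta$, a standard Gaussian linear map into $\mathbb R^k$ sends a $K$-adapted placement to a $\chi K$-adapted one, and multiplies its spread by at most $\chi^{1/2}$, where*

$$\chi=e\,(n^2/\eta)^{2/k}\big(2+3k^{-1}\log(n^2/\eta)\big).$$

**Proof.** Each squared distance is multiplied by a chi-square variable $\xi$ with $k$ degrees of freedom. The Chernoff bounds give $\Pr(\xi\le tk)\le(et)^{k/2}$ for $t<1$, and $\Pr(\xi\ge2k+3y)\le e^{-y}$. Make both bounds equal to $\eta/n^2$ and sum over the pairs. ∎

In particular $\chi\le C$ when $k=\lfloor\log n\rfloor$ and $\eta\ge1/(2n)$.

## 3. Existence of Adapted Placements

### 3.1 The representation theorem

**Theorem 3.1.** *Every matrix $A$ of Sec. 2.1 has a $C\log^2n$-adapted placement in dimension $\lfloor\log n\rfloor$, with spread at most $C(n\kappa)^{1/2}$. For this placement*

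$$\tfrac12E(u)\le H(u)\le C\log^2 n\;E(u)\quad\text{for all }u.$$

The idea is to push the points apart as far as a fixed energy allows, as in maximum variance unfolding [21]. Here separation is rewarded at all scales, and the reward at each point is weighted by the mass which the placement itself produces. The comparison of neighboring averages at the end of the proof is akin to the gentle partitions of unity of [16].

**Proof.** By Lemma 2.1 it suffices to find the placement in $\mathbb R^n$. We describe it by its Gram matrix $Y=PP^T$. The squared distances $d_{ij}^2=Y_{ii}+Y_{jj}-2Y_{ij}$ and the masses $\mu(Y)$ are linear in $Y$. Consider the compact convex set

$$\mathcal Y=\{I+X:\ X\succeq0,\ X\mathbf 1=0,\ \operatorname{tr}AX=\operatorname{tr}A\}.$$

On it $|\mu(Y)|=4\operatorname{tr}A$, and by (2.2) $2\le d_{ij}^2\le4n\kappa$ for $i\ne j$. This bounds the spread.

Let $s$ range over $1,\frac12,\dots,2^{-T}$, where $2^T\ge4n\kappa\log n$. Define

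$$f_i(Y)=-\log\sum_{j=1}^n e^{-d_{ij}^2},\qquad F_\mu(Y)=\sum_i\mu_i\sum_sf_i(sY).$$

Each $f_i$ is concave, with values in $[-\log n,0]$ for $Y\succeq0$. Assign to $Y\in\mathcal Y$ the set of maximizers of $F_{\mu(Y)}$ over $\mathcal Y$. These sets are nonempty and convex, and the assignment has a closed graph. By Kakutani's theorem there is $Y=I+X\in\mathcal Y$ which maximizes $F_\mu$ for $\mu=\mu(Y)$. We fix this $Y$ and this $\mu$.

Put $\sigma_i^s=\sum_je^{-sd_{ij}^2}\ge1$ and $\pi_i^s(j)=e^{-sd_{ij}^2}/\sigma_i^s$. The gradient $Q$ of $F_\mu$ at $Y$ is the semidefinite matrix given by

$$u^TQu=\sum_i\mu_iG_i^2,\qquad G_i^2=\sum_s s\sum_j\pi_i^s(j)(u_i-u_j)^2 . \tag{3.1}$$

The function $\psi_i(s)=f_i(sY)$ is concave, so $s\psi_i'(s)\le2(\psi_i(s)-\psi_i(s/2))$. The right-hand sides telescope, and therefore

$$\operatorname{tr}QY=\sum_i\mu_i\sum_ss\psi_i'(s)\le2|\mu|\log n=8\log n\,\operatorname{tr}A .$$

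For nonzero $u\perp\mathbf 1$, the matrix $I+(\operatorname{tr}A)\,uu^T/E(u)$ belongs to $\mathcal Y$. First-order optimality of $Y$ gives $(\operatorname{tr}A)\,u^TQu/E(u)\le\operatorname{tr}QX\le\operatorname{tr}QY$. Hence, for all $u$,

$$\sum_i\mu_iG_i^2\le8\log n\;E(u). \tag{3.2}$$

It remains to show that a multiple of $G$ is a slope of $u$. Given $i\ne j$, choose the scale $s$ for which

$$\frac1{2\log n}<s\,d_{ij}^2\le\frac1{\log n}.$$

By symmetry we may assume $\sigma_j^s\le\sigma_i^s$. Let $\mathcal N=\{l:\ sd_{il}^2\le2\log n\}$. Each $l\notin\mathcal N$ has $\pi_i^s(l)\le n^{-2}$, so $\pi_i^s(\mathcal N)\ge\frac23$. For $l\in\mathcal N$,

$$sd_{jl}^2\le s(d_{il}+d_{ij})^2\le sd_{il}^2+2\sqrt2+1,$$

and so $\pi_j^s(l)\ge e^{-4}\pi_i^s(l)$. Consequently

$$\tfrac23(u_i-u_j)^2\le2\sum_{l\in\mathcal N}\pi_i^s(l)\big[(u_i-u_l)^2+(u_j-u_l)^2\big]\le\frac{2e^4}{s}\,(G_i^2+G_j^2).$$

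Thus $(6e^4\log n)^{1/2}G$ is a slope of $u$. By (3.2), $H(u)\le48e^4\log^2n\;E(u)$. ∎

### 3.2 Converse theorem

Up to logarithmic factors, no other matrices have such a representation.

**Theorem 3.2.** *Let $H$ be defined by (2.4) for any $n$ distinct points and any positive masses. If a symmetric matrix $B$ satisfies $H(u)\le u^TBu\le KH(u)$ for all $u$, then there is a positive-type matrix $A$ with zero row sums such that $A\preceq B\preceq CK\log n\;A$.*

**Proof.** Let $V,V'$ be matrices whose rows satisfy $|v_i'-v_j'|\le|v_i-v_j|$ for all $i,j$. Take an optimal slope for each column of $V$, and let $g_i$ be the Euclidean norm of their $i$-th entries. Then $|v_i-v_j|\le|p_i-p_j|(g_i+g_j)$ and $\sum\mu_ig_i^2\le\operatorname{tr}V^TBV$.

For a standard Gaussian vector $\xi$, the vector $u=V'\xi$ has the slope $\zeta g$, where $\zeta$ is the maximum of $|u_i-u_j|/|v_i'-v_j'|$ over pairs with $v_i'\ne v_j'$. The mean of $\zeta^2$ is at most $C\log n$. Taking the mean of $u^TBu\le KH(u)$ gives

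$$\operatorname{tr}V'^TBV'\le\gamma\operatorname{tr}V^TBV,\qquad\gamma=CK\log n. \tag{3.3}$$

We have $B\mathbf 1=0$, and we work on $\mathbf 1^\perp$, where $B$ is definite. Let $\mathcal A$ be the compact convex set of positive-type matrices $A\preceq B$ with zero row sums. Small positive weights are strictly feasible, so semidefinite duality gives, for $Y'\succeq0$,

$$\max_{A\in\mathcal A}\operatorname{tr}AY'=\min\{\operatorname{tr}BY:\ Y\succeq0,\ d_{ij}(Y)\ge d_{ij}(Y')\text{ for all }i,j\}.$$

By (3.3) this is at least $1/\gamma$ whenever $\operatorname{tr}BY'=1$. By the minimax theorem a single $A\in\mathcal A$ has $\operatorname{tr}AY'\ge1/\gamma$ for all such $Y'$. This means $B\preceq\gamma A$. ∎

## 4. Multi-Level Analysis

### 4.1 The grids and the cycle

For $h$ a power of two, the hyperplanes $x_a\in h\mathbb Z$ and $x_a-x_b\in h\mathbb Z$ cut $\mathbb R^k$ into the standard (Freudenthal) triangulation with nodes $h\mathbb Z^k$. Let $\lambda_z^h$ be the piecewise linear hat function of the node $z$. The hats are nonnegative and sum to one. At most $k+1$ of them are nonzero at any point, and $\lambda_z^h(x)=0$ unless $|x-z|_\infty<h$.

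If the local coordinates of $x$ in its grid cube, sorted, are $t_1\ge\dots\ge t_k$, then its barycentric coordinates are $1-t_1,\ t_1-t_2,\dots,t_k$. Hence

$$\sum_z\big(\lambda_z^h(x)-\lambda_z^h(x')\big)^2\le4|x-x'|^2/h^2 \tag{4.1}$$

within each simplex. Cutting the segment from $x$ to $x'$ into pieces extends (4.1) to all $x,x'$. The triangulations are nested, so

$$\lambda_y^{2h}=\sum_z\lambda_y^{2h}(z)\,\lambda_z^h . \tag{4.2}$$

Every fine node is a coarse node or the midpoint of a coarse edge, so interpolation between grids uses at most two points.

Given a placement, each hat defines a vector $\phi_z^h=(\lambda_z^h(p_i))_i\in\mathbb R^n$, with support $S_z^h$. We use the meshsizes $h=1,\frac12,\dots,2^{-J}$. The unknowns of grid $h$ are the nodes with $S_z^h\neq\emptyset$, and its Galerkin matrix has the entries $(\phi_z^h)^TA\phi_y^h$. Each nonzero of $A$ contributes to at most $(k+1)^2$ of them. A grid may have more than $n$ unknowns and a singular matrix; neither affects what follows. Unknowns with a zero diagonal entry correspond to constant vectors and are not relaxed.

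The *geometric V-cycle* makes one Gauss-Seidel sweep on the original equations and one on each grid, from the finest to the coarsest, in any ordering within a level. It then repeats these steps in reverse order. Its work is $O((J+1)k^2m)$. Its *convergence factor* is the largest ratio of the error energy after the cycle to that before it.

### 4.2 Relaxation

Because the coarse equations are Galerkin equations, relaxing the unknown $z$ of grid $h$ minimizes the error energy along $\phi_z^h$. Relaxing an original unknown minimizes it along a unit vector. The cycle is therefore a sequence of line minimizations [8], [22]. The next lemma adapts Theorem 3.1 and inequality (3.10) of [4] to this setting.

**Lemma 4.1.** *Let the energy of an error $e$ be minimized successively along nonconstant vectors $\psi_1,\psi_2,\dots,\psi_N$, with repetitions allowed. Let $E^0$ and $E^1$ be the initial and final energies, and let*

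$$R=\sum_a(\psi_a^TAe)^2/E(\psi_a).$$

*Then $E^0-E^1\le4R$. If for each coupled pair $i,j$ at most $s$ terms of the sequence have $\psi_a(i)\ne\psi_a(j)$, then also $E^0-E^1\ge R/s^2$.*

**Proof.** Normalize $E(\psi_a)=1$ and put $r_a=\psi_a^TAe$, so that $R=|r|^2$. Step $a$ subtracts some multiple $\delta_a\psi_a$ from the error and lowers the energy by $\delta_a^2$. Hence

$$|\delta|^2=E^0-E^1=2\delta^Tr-E\Big(\sum_a\delta_a\psi_a\Big)\le2|\delta||r|,$$

which is the first claim.

After step $a$ the error is $A$-orthogonal to $\psi_a$, so $r_a=\sum_{b\le a}\delta_b\,\psi_a^TA\psi_b$. Writing $\partial\psi=\psi(i)-\psi(j)$, the Cauchy-Schwarz inequality gives

$$|r|^2\le\sum_{i<j}w_{ij}\Big(\sum_a|r_a\,\partial\psi_a|\Big)\Big(\sum_b|\delta_b\,\partial\psi_b|\Big)\le s\,|r||\delta| .\qquad∎$$

### 4.3 Convergence for adapted placements

**Theorem 4.1.** *Let a $K$-adapted placement in $\mathbb R^k$ have spread $\Delta$. Scale it to diameter one, and let $2^J\ge2\sqrt k\,\Delta$. Then the geometric V-cycle, and already its descending half, has convergence factor at most*

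$$1-\big(10^4k^3(J+1)^3K\big)^{-1}.$$

**Proof.** Let $e$ be the error and $g$ an optimal slope of $e$. For each unknown $z$ of grid $h$, choose a point of $S_z^h$ at which $g$ is smallest. Denote the values of $e$ and $g$ there by $e_z^h$ and $g_z^h$. Put $u^h=\sum_ze_z^h\phi_z^h$.

Each $S_z^h$ has diameter less than $2\sqrt k\,h$. On the finest grid it is therefore a single point, and $u^h=e$ there. For $h<1$, (4.2) gives

$$u^h-u^{2h}=\sum_zc_z^h\phi_z^h,\qquad c_z^h=\sum_y\lambda_y^{2h}(z)\,(e_z^h-e_y^{2h}).$$

If $\lambda_y^{2h}(z)>0$, then $S_z^h\subseteq S_y^{2h}$ by (4.2), and so $g_y^{2h}\le g_z^h$. Both chosen points lie in $S_y^{2h}$, and (2.3) yields

$$|c_z^h|\le8\sqrt k\,h\,g_z^h. \tag{4.3}$$

For $h=1$ put $c_z^1=e_z^1-e_*$, where $e_*$ is the value of $e$ at a global minimum point of $g$. Then (4.3) holds again, and

$$e=e_*\mathbf 1+\sum_{h,z}c_z^h\phi_z^h .$$

If $\phi_z^h(i)\ne\phi_z^h(j)$, then $S_z^h$ contains $i$ or $j$, so $(g_z^h)^2\le g_i^2+g_j^2$. By (4.3) and (4.1), on each grid

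$$\sum_z(c_z^h)^2E(\phi_z^h)\le256k\sum_{i<j}w_{ij}|p_i-p_j|^2(g_i^2+g_j^2)=256k\,H(e).$$

Let $R$ be the quantity of Lemma 4.1 for the descending half. By the Cauchy-Schwarz inequality and (2.5),

$$E(e)^2=\Big(\sum_{h,z}c_z^h\,(\phi_z^h)^TAe\Big)^2\le256k(J+1)K\,E(e)\,R .$$

Lemma 4.1 applies with $s=2+2(k+1)(J+1)\le6k(J+1)$, and $36\cdot256<10^4$. The ascending half cannot increase the energy. ∎

**Corollary 4.1.** *For every $A$ of Sec. 2.1 and every integer $1\le k\le\log n$ there is a placement in $\mathbb R^k$ whose geometric V-cycle has $O(\Lambda)$ levels, costs $O(m\Lambda^3)$ operations, and has convergence factor at most*

$$1-c\,n^{-4/k}\Lambda^{-8}.$$

**Proof.** Theorem 3.1 and Lemma 2.1, with $\eta=\frac12$, give $K\le Cn^{4/k}k^{-1}\log^3n$ and spread $(n\kappa)^{O(1)}$. Apply Theorem 4.1. ∎

## 5. Limitations of Low Dimension

**Theorem 5.1.** *For every $n\ge3$ and $k\ge1$ there is a connected graph on $n$ vertices, with unit weights and degrees at most three, whose Laplacian has the following property. Take any placement in $\mathbb R^k$, any $J$, and any cycle on the levels of Sec. 4.1 that makes at most $\nu\ge1$ Gauss-Seidel sweeps on each level in total. Its convergence factor is at least*

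$$1-C\,\nu\,(J+1)\,k^3\,n^{-2/(k+2)}.$$

The graph is an expander whose edges are replaced by long paths. In any placement, so many paths cross some thin shell that the coarse grids cannot tell them apart. The remaining grids are too fine to relax them efficiently.

**Proof.** We use the existence of an absolute $0<\alpha\le1$ such that, for every even $q\ge4$, some 3-regular graph on $q$ vertices has at least $\alpha|S|$ edges leaving each set $S$ of at most $q/2$ vertices. (See [2] for large $q$. For bounded $q$ any connected 3-regular graph will do.)

*The graph.* For an integer $N\ge4$ put

$$\beta=\lceil6/\alpha\rceil,\qquad D=(9\beta k\sqrt N)^k,\qquad q_0=\lceil20D/\alpha\rceil,\qquad q=2^{k+1}q_0 .$$

Take such an expander on $q$ vertices, called *junctions*. Replace each edge by a path of $N$ edges, called a *leg*. The number of vertices is at most $\frac32qN\le(C_1k)^kN^{(k+2)/2}$, with $C_1\ge1$ absolute.

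Choose $N=\lfloor n^{2/(k+2)}/(C_1k)^2\rfloor$. If $N<4$, the asserted bound is trivial for $C\ge4C_1^2$. Otherwise the graph has at most $n$ vertices. Bring the number to $n$ by attaching a path to an interior vertex of one leg.

*A shell crossed by many legs.* Fix a placement. As in proofs of geometric separator theorems [10], take a smallest closed axis-parallel cube containing at least $q_0$ junctions. Let $r>0$ be its half-side and $\rho(x)$ the maximum-norm distance from its center. Let $f(t)$ count the junctions with $\rho\le t$. The cube $\rho\le3r/2$ is a union of $2^k$ cubes of half-side $3r/4$. Hence

$$q_0\le f(r)\le f(3r/2)\le2^kq_0=q/2 .$$

Divide $[r,3r/2]$ into $\beta k$ intervals of length $W=r/(2\beta k)$. Since $(1+\alpha/6)^\beta\ge2$, one of them, $[t_0,t_0+W]$, satisfies $f(t_0+W)\le(1+\alpha/6)f(t_0)$.

At least $\alpha f(t_0)$ legs have exactly one end in $\rho\le t_0$. At most $\alpha f(t_0)/2$ of these have their other end in $\rho\le t_0+W$. Each leg meets at most four others. We can therefore select $M\ge\alpha q_0/10\ge2D$ vertex-disjoint legs, each running from $\rho\le t_0$ to $\rho>t_0+W$. Index them by $a=1,\dots,M$.

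*The residual.* For $t\in[t_0,t_0+W]$, follow leg $a$ from its inner end. Let $x_a^+(t)$ be its first vertex with $\rho>t$, and $x_a(t)$ the preceding vertex. Let $b_a\in\mathbb R^n$ be the probability distribution of $x_a(t)$ for uniformly distributed $t$. We seek a residual of the form $b=\sum_a\varepsilon_ab_a$.

Let $h_*$ be the power of two in $[W/\sqrt N,\,2W/\sqrt N)$. All $b_a$ are supported in $\rho\le3r/2$. At most $(3r/h_*+3)^k\le D$ hats of meshsize $h_*$ are nonzero somewhere in that cube. The vectors $\varepsilon$ for which $b$ is orthogonal to every $\phi_z^{h_*}$ thus form a subspace $\mathcal E\subseteq\mathbb R^M$ of dimension at least $M/2$. For $\varepsilon\in\mathcal E$, the vector $b$ is orthogonal to $\mathbf 1$ and, by (4.2), to every $\phi_z^h$ with $h\ge h_*$.

*The finer grids.* Let $\phi=\phi_z^h$ be nonconstant, with $h\le h_*/2$. Then $h<W/\sqrt N\le W/2$, so $\phi$ vanishes at one of the ends of leg $a$. Let $\tau_z$ be the number of vertices of that leg in $S_z^h$. Walking to the nearest zero of $\phi$ shows that $\phi^2\le\tau_zE(\phi)$ on the leg.

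Suppose $x_a(t)\in S_z^h$. If also $x_a^+(t)\in S_z^h$, then $|t-\rho(z)|<h$, which has probability at most $2h/W$. Otherwise $\phi(x_a(t))^2\le E(\phi)$. Hence

$$\frac{(\phi^Tb_a)^2}{E(\phi)}\le\Big(\frac{2h}W\sqrt{\tau_z}+b_a(S_z^h)\Big)^2\le\frac{8\tau_z}N+2b_a(S_z^h).$$

On one grid, $\sum_z\tau_z\le(k+1)(N+1)$ and $\sum_zb_a(S_z^h)\le k+1$. The left-hand sides therefore sum to at most $12(k+1)$. The unit vectors of the original level contribute $\sum_ib_a(i)^2/a_{ii}\le1$.

Now sum $(\phi^Tb)^2/E(\phi)$ over the unit vectors and the grids of the cycle that are finer than $h_*$. This is a semidefinite form in $\varepsilon$, with trace at most $13(k+1)(J+1)M$. For some unit vector $\varepsilon\in\mathcal E$ its value is at most $26(k+1)(J+1)$. The other grids contribute nothing for this $\varepsilon$. For the error $e=A^+b$, Lemma 4.1 gives

$$E^0-E^1\le104\,\nu(k+1)(J+1). \tag{5.1}$$

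*The energy.* Let $v$ equal $\varepsilon_a$ on all of leg $a$, vanish at the other junctions, be linear on the other legs, and be constant on the attached path. Then $b^Tv=1$ and $E(v)\le8/N$. Thus $E^0\ge(b^Tv)^2/E(v)\ge N/8$. Together with (5.1) and the choice of $N$, this proves the theorem. ∎

**Corollary 5.1.** *Consider matrices with $\kappa\le n^a$, for a fixed $a\ge3$ and large $n$. Require that the number of levels, and the number of geometric V-cycles needed to halve the energy of every error, be bounded by a fixed power of $\log n$. Dimension $\lceil\log n/\log\log n\rceil$ suffices for a suitable power. For every fixed power, dimension $\Omega(\log n/\log\log n)$ is necessary in the worst case.*

**Proof.** Sufficiency follows from Corollary 4.1, since then $n^{4/k}\le\log^4n$. The graphs of Theorem 5.1 have $\kappa\le6n^2$. The V-cycle is self-adjoint in the energy product, so the factor of $j$ cycles is the $j$-th power of the factor of one. Theorem 5.1 thus forces $n^{2/(k+2)}\le k^3\log^{O(1)}n$. ∎

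## 6. Computing the Placement

The proof of Theorem 3.1 is not an algorithm. Its fixed point reflects a circularity: a coordinate added to describe some smooth errors also changes the masses, and so may call for further coordinates. We break the circle by working in stages, each with half the mass budget of the preceding one.

We count exact real operations, including comparisons, integer parts, square roots and Gaussian samples.

**Theorem 6.1.** *Let $A$ be as in Sec. 2.1, with positive eigenvalues in a given interval $[1,\kappa]$. In $m\Lambda^{O(1)}$ operations one can compute points in dimension $\lfloor\log n\rfloor$ which, with probability at least $1-1/n$, form a $\Lambda^{O(1)}$-adapted placement of spread $(n\kappa)^{O(1)}$. The geometric V-cycle of this placement reduces the error energy by any factor $\varepsilon\le\frac12$ in $m\Lambda^{O(1)}\log(1/\varepsilon)$ operations.*

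The last sentence follows from Theorem 4.1. The rest is proved in Secs. 6.1–6.3. Until Sec. 6.3 we assume that we can apply a symmetric matrix $Z$ with

$$\tfrac14A^+\preceq Z\preceq A^+ . \tag{6.1}$$

### 6.1 Cell variances

The first coordinate of point $i$ is the number $i$. All distances are then at least one, also in the maximum norm. This coordinate has positive masses $\mu^0$, whose total $M_0$ satisfies $2\le M_0\le2\kappa n^3$.

The coordinates appended later will have total mass at most $M_0$. By (2.2) all distances stay at most $\sqrt{2M_0}$. Let $h$ range over the powers of two in $[1,2\sqrt{2M_0}]$, and let $S=O(\Lambda)$ be their number. Let $D$ be a bound on the final number of coordinates, fixed in Sec. 6.2.

For each $h$ and each shift $a\in\{0,\dots,D\}$, partition the unknowns into *cells*. Two unknowns share a cell when $\lfloor(x-ah)/((D+1)h)\rfloor$ agrees for each of their current coordinates $x$. If $|p_i-p_j|_\infty\le h$, each coordinate separates $i$ from $j$ for at most one shift, so some shift leaves them together. (This is the shifting device of [6].)

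For any nonnegative mass vector $\mu$, define a semidefinite matrix $Q_\mu$ by

$$u^TQ_\mu u=\sum_{h,a}h^{-2}\sum_{\text{cells}}\ \min_{\bar u\in\mathbb R}\sum_{i\in\text{cell}}\mu_i(u_i-\bar u)^2 .$$

It can be applied to a vector in $O(nSD)$ operations. Put $\Theta=S(D+1)^4$.

**Lemma 6.1.**

*(i) For fixed $\mu$, appending coordinates can only decrease $Q_\mu$.*

*(ii) If $\mu$ is the mass vector of the current placement, then $H(u)\le4u^TQ_\mu u$.*

*(iii) If the rows of $V$ satisfy $|v_i-v_j|\le|p_i-p_j|$, and $\mu'\ge0$, then $\operatorname{tr}V^T(Q_{\mu+\mu'}-Q_\mu)V\le\Theta|\mu'|$.*

*(iv) For $\mu'\ge0$, $\;Q_{\mu+\mu'}\preceq Q_\mu+2\Theta|\mu'|A$.*

**Proof.** (i) Appending coordinates refines the partitions.

(ii) Put $g_i^2=4\sum_{h,a}h^{-2}(u_i-\bar u)^2$, with $\bar u$ the minimizer for the cell of $i$. Given $i\ne j$, take $h$ with $h/2<|p_i-p_j|_\infty\le h$ and a shift that leaves them together. Then $|u_i-u_j|\le\frac h2(g_i+g_j)$, so $g$ is a slope.

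(iii) In each cell, bound the minimum for $\mu+\mu'$ by using the $\mu$-weighted mean of the rows $v_i$. If the cell has no $\mu$-mass, use any one of its rows. Every row of the cell is within $\sqrt D\,(D+1)h$ of this center. Sum over the $S(D+1)$ partitions.

(iv) By (2.1), part (iii) applies to any single column $u$ with $E(u)=\frac12$. ∎

### 6.2 Appending test vectors

Let $T=\lceil\log_2M_0\rceil$. Let $r=2q+1$ be the least odd integer with $r\ge\max(3,T\log n)$. Put

$$N=rT,\qquad k_0=\lceil C\Lambda\rceil,\qquad D=1+TNk_0,$$

with $C$ sufficiently large. Write $A=B^TB$, where $B$ is the weighted incidence matrix.

There are $T$ stages, $t=0,\dots,T-1$, of $N$ steps each. Denote by $\mu^{t+1}$ the masses of the coordinates appended during stage $t$. Throughout stage $t$ we hold $\mu=\mu^0+\dots+\mu^t$ fixed. One step is as follows.

1. Form $Q=Q_\mu$ for the current cells. If $Q=0$, skip the step.
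2. Compute the test vectors $U=(ZQ)^qZB^T\Gamma$, where $\Gamma$ has $k_0$ columns and independent Gaussian entries of variance $1/k_0$.
3. Append the columns of $\theta U$ as coordinates, with $\theta>0$ chosen to make their total mass equal to $\omega=2^{-t-1}M_0/N$.

Thus $|\mu^t|\le2^{-t}M_0$, and the mass bound promised in Sec. 6.1 holds.

**Lemma 6.2.** *Under (6.1), the resulting placement is $\Lambda^{O(1)}$-adapted with probability at least $1-(n\kappa)^{-10}$.*

**Proof.** Define

$$K_0=0,\qquad K_t'=K_t+64\Theta N,\qquad K_{t+1}=e^{2/T}K_t'.$$

We show by induction that after $t$ stages

$$Q_{\mu^0+\dots+\mu^{t-1}}\preceq K_tZ^+ . \tag{6.2}$$

This is trivial for $t=0$. By Lemma 6.1(i) it persists during the next stage.

Consider one step of stage $t$. Put $M=Z^{1/2}QZ^{1/2}$ and $V=Z^{1/2}M^q=(ZQ)^qZ^{1/2}$. By (6.1), $\frac14Z\preceq ZAZ\preceq Z$. Conditionally on the past, the mean of $UU^T$ therefore lies between $\frac14VV^T$ and $VV^T$. By the chi-square bounds, the rows of $U$ satisfy

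$$\tfrac18|v_i-v_j|^2\le|U_i-U_j|^2\le2|v_i-v_j|^2\quad\text{for all }i,j, \tag{6.3}$$

except with probability $n^2e^{-ck_0}$. There are $O(\Lambda^4)$ steps, so with the stated probability (6.3) holds in all of them. Assume that it does.

The total mass of $U$ is at most $4\operatorname{tr}V^TAV\le4\operatorname{tr}M^{r-1}$. Hence $\theta^2\ge\omega/(4\operatorname{tr}M^{r-1})$. Let $Q'$ and $M'$ be the matrices after the step. By (6.3), Lemma 6.1(iii) applies to $\theta V/\sqrt8$ in the new placement. Taking $\mu'=\mu^t$ and using (6.2),

$$\operatorname{tr}(M^{r-1}M')=\operatorname{tr}V^TQ'V\le K_t\operatorname{tr}M^{r-1}+8\theta^{-2}\Theta|\mu^t|\le K_t'\operatorname{tr}M^{r-1}.$$

We have $0\preceq M'\preceq M$. If $x$ is a unit eigenvector of $M'$ with eigenvalue $\lambda$, Jensen's inequality gives $x^TM^{r-1}x\ge(x^TMx)^{r-1}\ge\lambda^{r-1}$. Hence $\operatorname{tr}M'^r\le\operatorname{tr}(M^{r-1}M')$. With Hölder's inequality this yields

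$$\operatorname{tr}M'^r\le K_t'\,n^{1/r}\,(\operatorname{tr}M^r)^{1-1/r}. \tag{6.4}$$

(Trace powers are familiar potentials in semidefinite packing [12].)

Put $y=\log\big[(\operatorname{tr}M^r/n)^{1/r}/K_t'\big]$, with $y=-\infty$ if $M=0$. By (6.4), each step replaces $y$ by at most $(1-1/r)y$. At the start of the stage, (6.2) and Lemma 6.1(iv) give $\|M\|\le K_t+2\Theta M_0\le M_0K_t'$, so $y\le T$. After $N=rT$ steps, $y\le Te^{-T}\le1/T$. Since also $n^{1/r}\le e^{1/T}$, we obtain $\|M\|\le K_{t+1}$. This is (6.2) for $t+1$.

Finally, $K_T\le64e^2\Theta NT$ and $|\mu^T|\le1$. By (6.2), (6.1) and Lemma 6.1(iv), the full mass vector $\mu=\mu^0+\dots+\mu^T$ satisfies $Q_\mu\preceq(4K_T+2\Theta)A$. Lemma 6.1(ii) completes the proof, since $\Theta$, $N$ and $T$ are all $\Lambda^{O(1)}$. ∎

The cells are found by sorting. The construction therefore costs $m\Lambda^{O(1)}$ operations and $\Lambda^{O(1)}$ applications of $Z$. The placement has dimension $\Lambda^{O(1)}$ and spread at most $\sqrt{2M_0}$.

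### 6.3 Removing the auxiliary solver

We obtain $Z$ by continuation, a standard device in the construction of preconditioners (see, e.g., [11]). Let $A_*$ be the Laplacian of a star on the $n$ unknowns, with unit weights. Its positive eigenvalues are $1$ and $n$, and $A_*^+$ can be applied in $O(n)$ operations.

Consider the matrices $A+\sigma A_*$ for $\sigma=\kappa,\kappa/2,\dots$, down to the first $\sigma\le1/n$, followed by $A$ itself. These $O(\Lambda)$ matrices are of positive type and have $O(m)$ nonzeros. After division by $1+\sigma$ their positive eigenvalues lie in $[1,n\kappa]$. Any two consecutive ones, $A'$ and then $A''$, satisfy $A''\preceq A'\preceq2A''$. For the first of them, $Z=(2\kappa A_*)^+$ satisfies (6.1).

Suppose $Z$ is available for $A'$. Lemma 6.2 gives a placement for $A'$, and we assemble its V-cycle. Modulo constants, the error operator of this cycle is the descending half followed by its adjoint in the energy product. It is thus self-adjoint and semidefinite, and by Theorem 4.1 its norm is at most $1-\Lambda^{-O(1)}$.

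Run $\Lambda^{O(1)}$ cycles from a zero start, removing the mean from the input and from the output. This applies a symmetric matrix $Z'$ with $\frac12A'^+\preceq Z'\preceq A'^+$, which satisfies (6.1) for $A''$. Applying $Z'$ costs $m\Lambda^{O(1)}$ operations and does not involve the previous $Z$.

After the last round we have a placement for $A$. Project it by Lemma 2.1, with $k=\lfloor\log n\rfloor$ and $\eta=1/(2n)$. The total failure probability is at most $1/n$, and Theorem 6.1 is proved. ∎

## 7. Concluding Remarks

### 7.1 Role of geometry

The remedy suggested in [4, §5.2] for poor interpolation is to let the user supply the locations of the unknowns. For positive-type matrices, suitable locations always exist and can be derived from the matrix. They account for anisotropies and jumps in the coefficients as well, since the cycle of Sec. 4.1 uses no notion of strong connection. They need not resemble the physical locations, and by Theorem 5.1 they cannot always be taken in three dimensions.

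### 7.2 What is not proved

The estimates are asymptotic and, unlike those of [4], far from realistic. The constant $K$ of Sec. 6, as derived, is $O(\Lambda^{25})$, and rounding errors have not been analyzed. We do not obtain a uniformly convergent cycle of cost $O(m)$, which is what Problem 2.3 of [1] asks of algebraic multigrid.

Theorem 5.1 concerns the geometric hierarchy and counts sweeps per level. It does not restrict operator-dependent interpolation, nor does it bound the work of cycles that visit small grids very many times. The exact exponent in fixed dimension, between $2/(k+2)$ and $4/k$, remains open. So does the best factor in Theorem 3.1.
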